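# Convergence of Embedded Subgraph Algorithms using a Telescoping Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Embedded Trees algorithm for computing the means of a Gaussian graphical model. Chandrasekaran, Johnson and Willsky proved that it converges in walk-summable models, however the subgraphs are chosen. We derive their theorem from a single entrywise inequality, whose proof is one line of the triangle inequality. Applied to a null vector, the inequality shows that each step of the algorithm is well defined. Applied to the successive updates, it telescopes and gives convergence from any initial guess. The proof starts from the definition of walk-summability and uses no recursively defined walk-sets, norms, contraction factors or eigenvalues.

## 1 Introduction

The means of a Gaussian graphical model solve a sparse linear system. The Embedded Trees (ET) algorithm [1] approaches this system through a succession of easier ones, each retaining only the edges of a tractable subgraph. Chandrasekaran, Johnson and Willsky [2, Theorem 1] showed that in walk-summable models [3] every sequence of subgraphs leads to the correct answer. This is what justifies choosing the subgraphs adaptively. Their proof, given in full in [4], constructs a set of walks for each iteration and identifies the iterate with a sum over that set. It then shows that the sets are valid, nested and complete, and passes to the limit.

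Shorter proofs can be assembled from the theory of matrix splittings. A walk-summable information matrix is an H-matrix, a class for which relaxation in arbitrary order goes back to Ostrowski [5], and the ET splittings are H-compatible in the sense of Frommer and Szyld [6]. The standard method in that setting is to construct a weighted maximum norm in which all steps contract by a common factor [6, 7, 8]. This is the simplest earlier route we know, so we use it as our benchmark.

We show that the construction of a contraction can be left out altogether. The residuals before and after a step are the images of one vector, the update, under the two halves of the splitting. Consequently each update is bounded by the decrease in a nonnegative vector, and the updates are summable.

Tracking absolute residuals is an established idea. The closest work we know is Hong's diffusion analysis [9] and the weighted $\ell_1$ residual estimates of Frommer and Szyld [10], both for updates of one coordinate at a time. The triangle inequality below also extends the usual proof that H-matrices are nonsingular (see [8, Section 2]). Our contribution is the entrywise form in Proposition 1, which covers a whole subgraph solve and suffices for the entire theorem.

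## 2 Background

Let $\mathcal G=(V,\mathcal E)$ be a finite graph. As in [2], the information matrix is scaled to have unit diagonal and written $J=I-R$, where $R_{s,t}=0$ unless $\{s,t\}\in\mathcal E$. Given a vector $h$, the task is to solve $Jx=h$.

Absolute values, inequalities and limits of vectors and matrices are taken **entrywise** throughout. In this notation the triangle inequality gives $|Ay|\le |A|\,|y|$.

### 2.1 Walk-sums

The weight of a walk is the product of the entries of $R$ along its steps. The model is *walk-summable* if, for all $s,t\in V$, the absolute weights of the walks from $s$ to $t$ have a finite sum. Walks of length $\ell$ contribute $(|R|^\ell)_{s,t}$ to this sum, so the definition says that

$$\Phi=I+|R|+|R|^2+\cdots$$

has finite entries. We need only two properties, both immediate from the series:

$$\Phi\ge 0,\qquad \Phi\,(I-|R|)=I. \tag{1}$$

### 2.2 Embedded Trees algorithm

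For $\mathcal S\subseteq\mathcal E$, let $R_{\mathcal S}$ agree with $R$ on the edges of $\mathcal S$ and vanish elsewhere. Put $J_{\mathcal S}=I-R_{\mathcal S}$ and $K_{\mathcal S}=R-R_{\mathcal S}$. Each entry of $R$ goes to exactly one of $R_{\mathcal S}$ and $K_{\mathcal S}$, so

$$J=J_{\mathcal S}-K_{\mathcal S},\qquad |R_{\mathcal S}|+|K_{\mathcal S}|=|R|. \tag{2}$$

Given subgraphs $\mathcal S_1,\mathcal S_2,\ldots$ and an initial guess $\widehat x^{(0)}$, the ET algorithm obtains $\widehat x^{(n)}$ by solving

$$J_{\mathcal S_n}\widehat x^{(n)}-K_{\mathcal S_n}\widehat x^{(n-1)}=h. \tag{3}$$

We write $d^{(n)}=\widehat x^{(n)}-\widehat x^{(n-1)}$ for the *update* and $h^{(n)}=h-J\widehat x^{(n)}$ for the *residual*.

## 3 Residual Analysis and Convergence of the Embedded Trees algorithm

This section contains the whole proof. We first compare the two halves of a splitting on an arbitrary vector.

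**Proposition 1** *In a walk-summable model, every $\mathcal S\subseteq\mathcal E$ and every vector $d$ satisfy*

$$|d|\;\le\;\Phi\,|J_{\mathcal S}d|-\Phi\,|K_{\mathcal S}d|.$$

**Proof**: By the triangle inequality and (2),

$$|J_{\mathcal S}d|-|K_{\mathcal S}d|\;\ge\;|d|-|R_{\mathcal S}|\,|d|-|K_{\mathcal S}|\,|d|\;=\;(I-|R|)\,|d|. \tag{4}$$

Multiply on the left by $\Phi$ and use (1). $\square$

**Theorem 1** *In a walk-summable model, $J$ and all the matrices $J_{\mathcal S}$ are invertible. For every sequence of subgraphs and every initial guess, the ET iterates satisfy $\widehat x^{(n)}\to J^{-1}h$.*

**Proof**: If $J_{\mathcal S}d=0$, Proposition 1 gives $|d|\le0$. Hence every $J_{\mathcal S}$ is invertible, including $J_{\mathcal E}=J$.

Subtracting $J\widehat x^{(n-1)}$, respectively $J\widehat x^{(n)}$, from both sides of (3) gives

$$J_{\mathcal S_n}d^{(n)}=h^{(n-1)},\qquad K_{\mathcal S_n}d^{(n)}=h^{(n)}. \tag{5}$$

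Proposition 1 therefore reads $|d^{(n)}|\le\Phi|h^{(n-1)}|-\Phi|h^{(n)}|$. The right side telescopes and $\Phi|h^{(n)}|\ge0$, so

$$\sum_{n\ge1}|d^{(n)}|\;\le\;\Phi\,|h^{(0)}|. \tag{6}$$

Thus $d^{(n)}\to0$. By (5) and (2), $|h^{(n)}|\le|R|\,|d^{(n)}|\to0$, and so $\widehat x^{(n)}=J^{-1}(h-h^{(n)})\to J^{-1}h$. $\square$

The case $\widehat x^{(0)}=0$ is Theorem 1 of [2]. The subgraphs need not be trees, need not cover $\mathcal E$, and may depend on earlier iterates. Symmetry of $R$ was not used. The proof also yields (6), a bound on the total distance travelled by each coordinate that is independent of the subgraphs.

## 4 Comparison with earlier arguments

Nothing in this section is needed for Theorem 1. We identify the steps of the classical arguments that have been removed, and then show that the new proof works where no contraction exists.

### 4.1 Finite models

In the shortest form we know, the contraction argument has four stages.

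1. Construct a positive vector $v$ with $|R|v<v$, for example $v=\Phi\mathbf 1$.
2. Use the finiteness of $V$ to find $\gamma<1$ with $|R|v\le\gamma v$, and introduce the norm $\|y\|_v=\max_t|y_t|/v_t$.
3. Use the triangle inequality and (2) to show that $y=R_{\mathcal S}y+K_{\mathcal S}z$ implies $\|y\|_v\le\gamma\max(\|y\|_v,\|z\|_v)$.
4. Resolve the maximum to get $\|y\|_v\le\gamma\|z\|_v$. Apply this with $z=0$ for invertibility, and to successive errors for convergence.

This argument is already short, and our saving over it is smaller than our saving over [2, 4]. Both it and Section 3 rest on (1), (2) and the triangle inequality. Section 3 concludes from these directly, without the weight vector, the constant, the norm or the maximum.

A second classical route is the energy argument behind the Householder–John theorem, whose criterion was applied to stationary ET iterations in [1]. Each step lowers $e^TJe$, where $e$ is the error, by $d^T(J_{\mathcal S}+K_{\mathcal S})d$. Our proof can be viewed as an entrywise counterpart of this descent. The energy argument requires symmetry, and it requires deducing from walk-summability that $J$ and each $J_{\mathcal S}+K_{\mathcal S}$ are positive definite. The only positivity we require is $\Phi\ge0$.

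The geometric rate supplied by the contraction argument can still be recovered. Suppose $v\ge0$ and $v^T|R|\le\gamma v^T$ with $0\le\gamma<1$, and put $a_n=v^T|h^{(n)}|$. By (4) and (5),

$$a_{n-1}-a_n\ge(1-\gamma)\,v^T|d^{(n)}|,\qquad a_n\le\gamma\,v^T|d^{(n)}|.$$

Hence $(1-\gamma)a_n\le\gamma(a_{n-1}-a_n)$, which is $a_n\le\gamma a_{n-1}$.

### 4.2 Infinite models

The definitions of Section 2 make sense on a countable graph in which every vertex has finite degree.

**Proposition 2** *Consider a walk-summable model on such a graph. Let $h$ have finite support, let $\widehat x^{(0)}=0$, and let all connected components of each $(V,\mathcal S_n)$ be finite. Then the ET iterates are well defined and converge to $\sum_{\ell\ge0}R^\ell h$.*

**Proof**: The proof of Proposition 1 applies unchanged to finitely supported $d$. Each $J_{\mathcal S_n}$ is block diagonal with finite blocks, and these blocks are therefore invertible. All iterates have finite support, so (5) and (6) hold as before.

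It follows that $h^{(n)}\to0$ and that $\widehat x^{(n)}$ has a limit $x$ with $|x|\le\Phi|h|$. Each row of $R$ has finite support, so $x=h+Rx$. Iterating this identity gives

$$\Big|x-\sum_{\ell<m}R^\ell h\Big|=|R^mx|\le\sum_{\ell\ge m}|R|^\ell|h|.$$

The right side is the tail of a convergent series, and tends to zero as $m\to\infty$. $\square$

For example, take the lattice $\mathbb Z^3$ with $R_{s,t}=1/6$ on every edge. Then $R$ is the transition matrix of simple random walk. This walk is transient, so $\Phi$ is finite, and its probability of being back at the origin after $2k$ steps is of order $k^{-3/2}$ [11]. Let $h$ be the indicator of the origin and take $\mathcal S_n=\emptyset$ for all $n$. The error at the origin is $\sum_{\ell\ge n}(R^\ell)_{0,0}$, which is of order $n^{-1/2}$. No argument that yields a geometric rate can cover this model, while the telescoping argument does.

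## 5 Discussion

Convergence of the non-stationary ET iteration follows from the fact that each update is at most the decrease in $\Phi|h^{(n)}|$. The subgraph disappears from the estimate in (4), because retained and omitted edges together account for $|R|$. This explains why the choice of subgraphs is unrestricted. The same proof applies to any sequence of decompositions $R=A_n+B_n$ with $|A_n|+|B_n|=|R|$, including those that retain an edge in one direction only or retain part of its weight. It gives no information about the convergence observed in [2] for some non-walk-summable models, where $\Phi$ is not finite.
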